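\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lw}{\operatorname{lw}}
\newcommand{\dist}{\mathrm{d}_1(g,\F)}
\newcommand{\algbox}[1]{\begin{center}\fbox{\begin{minipage}{12cm}#1\end{minipage}}\end{center}}

\title{A short proof for density estimation with linearly many tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mahalanabis and \v{S}tefankovi\v{c} proved that, once the distances within
a finite class $\F$ of densities are known, linearly many tests suffice to
select a member of $\F$ whose $L_1$-error is at most three times the best
possible plus twice the empirical error.

We give a short, self-contained proof of this theorem, for both of their
loss-weight estimates and with the same constants. The error bound takes
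one test-function and the triangle inequality. The correctness of the fast
implementation needs no induction.
\end{abstract}

\section{Introduction}

Samples from an unknown density $g$, possibly dependent, give an empirical
distribution $h$. From a finite class $\F$ we must pick a function close to
$g$ in the $L_1$-norm. The error is measured against the distance $\dist$
from $g$ to the class, and against a quantity $\Delta$ which records how
misleading the samples are.

The minimum distance estimate of Yatracos~\cite{Y85} has error at most
$3\,\dist+2\Delta$ (see~\cite[Chapter~6]{DL01}), at a cost cubic in $|\F|$.
The main theorem of Mahalanabis and \v{S}tefankovi\v{c}~\cite{MS07} attains
this bound with linearly many inner products, after $\F$ has been
preprocessed. We prove their theorem by reading the loss-weight of a
function as a radius. The output lies within this radius of \emph{every}
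member of $\F$, and a member close to $g$ has a small radius.

Section~\ref{sec:def} fixes the notation. Section~\ref{sec:prev} states the
theorem and discusses the earlier arguments. The whole proof is in
Section~\ref{sec:proof}, and it relies on no outside result.
Section~\ref{sec:low} gives an example in which the proof loses almost
nothing.

\subsection{Definitions and Notations}\label{sec:def}

The members of $\F$ may be any integrable real functions on a measure space
$\Omega$. Put $\dist=\min_{f\in\F}\|f-g\|_1$. For a bounded function $T$ we
write $f\cdot T$ for $\int fT$ and $h\cdot T$ for $\int T\,dh$, and extend
this notation linearly. The \emph{test-function} of $f_i,f_j\in\F$ and the
\emph{empirical error} are
\[
T_{ij}=\operatorname{sgn}(f_i-f_j),\qquad
\Delta=\max_{i,j}\,(g-h)\cdot T_{ij}.
\]
Since $T_{ji}=-T_{ij}$, the distance between two members splits into two
terms:
\begin{equation}\label{split}
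\|f_i-f_j\|_1=(f_i-h)\cdot T_{ij}+(f_j-h)\cdot T_{ji}.
\end{equation}
If the first term is strictly smaller than the second, then $f_i$
\emph{wins} against $f_j$, and $f_j$ \emph{loses} to $f_i$. Equal terms give
a draw. The \emph{loss-weight} of $f_i$ is\footnote{Every function draws
with itself, so $\lw\ge0$. In \cite{MS07} a function that wins against all
the others has loss-weight $-\infty$ rather than $0$. Any output of the two
algorithms below that is allowed under that convention is also allowed under
ours.}
\[
\lw(f_i)=\max\big\{\,\|f_i-f_j\|_1\ ;\ f_i\text{ does not win against }
f_j\in\F\,\big\}.
\]
The cost of an algorithm is the number of inner products it takes between
test-functions and $h$ or members of $\F$.

\subsection{Previous Estimates and Proofs}\label{sec:prev}

The theorem concerns two selection rules, numbered 4a and 4b
in~\cite{MS07}.

\algbox{{\bf Algorithm A} - {\sc Minimum loss-weight estimate}.\\
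Return any $f\in\F$ for which $\lw(f)$ is smallest.}

\algbox{{\bf Algorithm B} - {\sc Efficient minimum loss-weight estimate}.\\
Return any $f\in\F$ such that $\|f-f_i\|_1\le\lw(f_i)$ whenever $f$ loses
to $f_i$.

\smallskip
\emph{Implementation.} Start with $S=\F$. While $|S|>1$, compare a farthest
pair of members of $S$, and delete from $S$ one of the two that does not
win. Return the survivor.}

\begin{thm}[{\cite[Theorem~7]{MS07}}]\label{main}
Every output $f$ of Algorithm~A or Algorithm~B satisfies
\begin{equation}\label{goal}
\|f-g\|_1\le 3\,\dist+2\Delta .
\end{equation}
Given the pairwise $L_1$-distances in $\F$, the implementation finds a valid
output of Algorithm~B with $\Theta(|\F|)$ inner products.
\end{thm}

The proof in \cite{MS07} handles four functions at once: the output, the best
member of $\F$, the farthest member to which the best one loses, and $g$. It
uses four test-functions, two of them built from the unknown $g$, and obtains
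\eqref{goal} as a weighted sum of seven inequalities. The implementation is
verified by induction, with an invariant on pairs of surviving and deleted
functions. The proof below needs neither the tests built from $g$, nor the
weighted sum, nor the invariant. It also covers draws and the case of a best
member that loses to nobody, which \cite{MS07} leaves implicit.

The algorithms are those of \cite{MS07}, and two further ideas are borrowed.
The calculation \eqref{calc} below is the one behind the Scheff\'e estimate
for two densities~\cite[Theorem~6.1]{DL01}. A version of it also appears in
\cite{MS07}, in the analysis of their quadratic-cost estimate. Minimizing the
distance to the farthest preferred rival, and bounding the distance between
two candidates by the larger of their two values of this criterion, come from
Birg\'e's T-estimators~\cite{B06}. Our contribution is to assemble these
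into a direct proof of the full theorem.

Later work obtains the factor $3$ in nearly linear running time without
preprocessing, by randomized filtering~\cite{ABS24,AACS26} or by
multiplicative weights and weighted medians~\cite{Z26,AAC26}. These results
assume independent samples, need concentration inequalities, and do not give
\eqref{goal} for an arbitrary $h$. The closest argument there is the short
reduction to ``valid scores'' in~\cite[Section~2.1]{AAC26}. It requires an
inequality for every pair in $\F$, and the work lies in computing such scores
quickly. Here only the $|\F|-1$ pairs containing the output need a
certificate, and each deletion supplies one. Selection after preprocessing is
also studied in~\cite[Theorem~1.5]{AACS26}, with subquadratic running time
and an extra additive error. We have not compared our argument with the
details of that proof, and claim no priority for any step they share.

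\section{Our proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{main}]
We show that the output $f$ satisfies, for every $f_i\in\F$,
\begin{equation}\label{key}
\|f-f_i\|_1\ \le\ \lw(f_i)\ \le\ 2\|f_i-g\|_1+2\Delta .
\end{equation}
Taking $f_i$ closest to $g$, the triangle inequality then gives \eqref{goal}.

If $f_i$ does not win against $f$, the left inequality holds by the
definition of $\lw(f_i)$. If it does win, the left inequality is the
requirement of Algorithm~B, while for Algorithm~A we have
$\|f-f_i\|_1\le\lw(f)\le\lw(f_i)$.

For the right inequality, let $f_j$ attain the maximum defining $\lw(f_i)$.
As $f_i$ does not win against $f_j$, the first term in \eqref{split} is at
least half of the sum. Using $|T_{ij}|\le1$, we get
\begin{equation}\label{calc}
\tfrac12\lw(f_i)\le(f_i-h)\cdot T_{ij}
=(f_i-g)\cdot T_{ij}+(g-h)\cdot T_{ij}\le\|f_i-g\|_1+\Delta .
\end{equation}

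Finally, let $f$ be the survivor of the implementation. Any other $f_i$ was
deleted for not winning against some $f_j$, at a time when $\{f_i,f_j\}$ was
a farthest pair in a set containing $f$. Hence
$\|f-f_i\|_1\le\|f_i-f_j\|_1\le\lw(f_i)$, as Algorithm~B requires. There are
$|\F|-1$ comparisons. By \eqref{split}, each is decided by a known distance
and the two inner products $f_i\cdot T_{ij}$ and $h\cdot T_{ij}$.
\end{proof}

The same lines give the refinements mentioned in \cite{MS07}.

\begin{rem}
If the numbers $f_i\cdot T_{ij}$ are stored during preprocessing, exactly
$|\F|-1$ inner products remain to be computed. Also, \eqref{calc} is needed
only for the $f_i$ closest to $g$. So $\Delta$ in \eqref{goal} may be replaced
by $\max_j\,(g-h)\cdot T_{ij}$ for that one index $i$.
\end{rem}

\begin{rem}
Let $C\ge1$ and $\eta\ge0$, and suppose only that
$\|f-f_i\|_1\le C\lw(f_i)+\eta$ whenever $f$ loses to $f_i$. For the other
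$f_i$ this inequality holds by the definition of $\lw(f_i)$. Thus
\eqref{calc} and the triangle inequality give
\[
\|f-g\|_1\le(1+2C)\,\dist+2C\Delta+\eta .
\]
This also holds for infinite $\F$, with suprema and infima in the
definitions. In that case any $f$ with $\lw(f)\le\inf_{\F}\lw+\eta$ meets the
condition with $C=1$.
\end{rem}

\section{A lower bound example}\label{sec:low}

An example in \cite{MS07} with $h=g$ shows that the constant $3$ is best
possible. The following variant shows that the constants $3$ and $2$ in
\eqref{goal} are tight simultaneously. Take $0<\eps\le a/2$ and $b\ge0$ with
$a+b\le1/4$. Put $c=2(a+b-\eps)$ and $r=1-2a-c$, and let $\F=\{f_1,f_2\}$,
with the following distributions on five atoms.
\[
\begin{array}{c|c|c|c|c|c|}
 & A_1 & A_2 & A_3 & A_4 & A_5\\ \hline
f_1 & a-\eps & a+\eps & 0 & c & r\\
f_2 & a & a & c & 0 & r\\
g & 0 & 2a & c & 0 & r\\
h & 0 & 2a & c-b & b & r\\ \hline
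T_{21} & 1 & -1 & 1 & -1 & 0
\end{array}
\]
Here $\dist=\|f_2-g\|_1=2a$ and $\Delta=2b$. Since
\[
(f_1-h)\cdot T_{12}=2a+2b-2\eps<2a+2b=(f_2-h)\cdot T_{21},
\]
$f_1$ wins and both algorithms must return it. Its error is
\[
\|f_1-g\|_1=6a+4b-6\eps=3\,\dist+2\Delta-6\eps .
\]

\end{document}
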